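# Smoothness Reducing Solutions of the Uniform Isotone Optimization Problem on Ordered Groups

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X$ be an abelian group with a translation invariant partial order $\le$. The main examples are a normed space ordered by a pointed convex cone, and $R^d$, which will always carry the coordinatewise order. Write $\mathscr V$ for the bounded real functions on $X$, $\|\cdot\|$ for the uniform norm, and $\mathscr M$ for the isotone members of $\mathscr V$. A *solution* for $f\in\mathscr V$ is a function $g\in\mathscr M$ such that

$$\|f-g\|=\theta(f)=\inf_{h\in\mathscr M}\|f-h\|. \tag{1.1}$$

A *selection* is a map $T$ which assigns to each $f$ in its domain a solution $Tf$. It is *$\lambda$-Lipschitz* if $\|Tf_1-Tf_2\|\le\lambda\|f_1-f_2\|$ for all $f_1,f_2$ in that domain. Put

$$f^{\uparrow}(x)=\sup_{z\le x}f(z),\qquad f^{\downarrow}(x)=\inf_{z\ge x}f(z).$$

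Ubhaya [11, 12] showed that the solutions are the isotone functions between $f^\uparrow-\theta(f)$ and $f^\downarrow+\theta(f)$, and that $f^0=(f^\uparrow+f^\downarrow)/2$ is a norm reducing, that is, 1-Lipschitz, selection. He also studied the differentiability of the two extreme solutions on an interval. All three of these solutions may have corners when $f$ is smooth. We ask how much of the smoothness of $f$ a solution can retain, and what this costs in stability.

Let $\tau_vf(x)=f(x+v)$. By a *difference operator* we mean

$$\Lambda=\sum_{i=1}^r c_i\tau_{v_i},\qquad v_i\text{ distinct},\quad c_i\ne0,\quad \sum_{i=1}^r c_i=0. \tag{1.2}$$

We say that $\Lambda$ is of *averaging type* if exactly one $c_i$ is positive or exactly one is negative. Examples are $\tau_v-I$, the second difference $\Delta_v^2=\tau_v-2I+\tau_{-v}$, and the usual discrete Laplacian.

In Section 2 we give an explicit 3-Lipschitz selection $S$ such that $\|\Lambda Sf\|\le\|\Lambda f\|$ for all $f\in\mathscr V$ and all $\Lambda$ of averaging type. In Section 3 we show that on $R^d$, $d\ge1$, this is exact in two respects. For any other difference operator there are data for which no solution satisfies the inequality, and the constant 3 cannot be lowered.

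In Section 4 we deduce that, on a normed space, $Sf$ has a uniformly continuous or Lipschitz derivative whenever $f$ does. On $R^d$, $d\ge2$, this is as far as one can go: there are real analytic data with no twice differentiable solution. In Section 5 we retain only the Lipschitz constant of the gradient as a measure of smoothness. On a Hilbert space, for $1<\lambda\le2$, there is a $\lambda$-Lipschitz selection which multiplies this constant by at most $1/(\lambda-1)$. On $R^d$, $d\ge2$, this bound is sharp to within a factor 2, and every norm reducing selection takes some smooth function to a nondifferentiable one.

Lipschitz selections for problems such as (1.1) were studied further in [13, 14]. For particular solutions on finite sets, and their computation, see [7, 10]. The closest work on smoothness is Ilmanen's lemma [4], which inserts a $C^{1,1}$ function between a semiconvex function and a larger semiconcave one. Bernard [3] proved it by the regularization of Lasry and Lions [8], and Kryštof [6] extended it to general moduli. The mere existence of a $C^{1,1}$ solution for a single $C^{1,1}$ function on a Hilbert space follows readily from Bernard's formula.

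Our envelopes are closings in the sense of mathematical morphology [9]. The averaging argument in Lemmas 1 and 4 is of the kind used in [5, 6]. The absence of $C^2$ solutions has a counterpart for Hamilton–Jacobi subsolutions [2]. What we believe to be new is the single stable selection serving all operators of averaging type, the converse, the determination of the constants, and the counterexamples for isotone approximation.

## 2. A Smoothness Reducing Selection

Let $\mathscr P$ be the set of finite convex combinations of translations. Its members are positive operators, fix constants, and commute with one another. For $u,h\in\mathscr V$ define pointwise

$$C_uh=\inf_{P\in\mathscr P}\big\{Pu+\sup_X(h-Pu)\big\},\qquad O_uh=\sup_{P\in\mathscr P}\big\{Pu+\inf_X(h-Pu)\big\}.$$

Our selection smooths $f^\uparrow$ and $f^\downarrow$ by means of the averages of $f$ itself:

$$Sf=\tfrac12\big(C_ff^\uparrow+O_ff^\downarrow\big). \tag{2.1}$$

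**Theorem 1.** *The map $S$ is a 3-Lipschitz selection on $\mathscr V$. For every $f\in\mathscr V$ and every $\Lambda$ of averaging type,*

$$\inf_X\Lambda f\le\Lambda Sf\le\sup_X\Lambda f. \tag{2.2}$$

*In particular $\|\Lambda Sf\|\le\|\Lambda f\|$.*

*Remark.* On a normed space, $S$ therefore increases neither the modulus of continuity nor the second modulus of smoothness, at any scale.

*Proof of Theorem 1.* We begin with a lemma.

**Lemma 1.** *Let $u,h\in\mathscr V$, $k=C_uh$ and $Q\in\mathscr P$.*

(i) $h\le k\le u+\sup(h-u)$.

(ii) $Qk-k\le\sup(Qu-u)$.

(iii) *If $h\le Qh+\sigma$ for a constant $\sigma$, then $k\le Qk+\sigma$.*

(iv) $\|C_uh-C_{u_1}h_1\|\le\|h-h_1\|+2\|u-u_1\|$ *for $u_1,h_1\in\mathscr V$.*

*Proof.* Write $k_P=Pu+\sup(h-Pu)$, so that $k=\inf_Pk_P$. Each $k_P$ majorizes $h$, and $I\in\mathscr P$. This gives (i). The estimate (iv) holds for each $k_P$, and hence for the infimum.

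Since $Qk_P-k_P=P(Qu-u)$, we have

$$Qk\le Qk_P\le k_P+\sup(Qu-u).$$

Taking the infimum over $P$ proves (ii).

For (iii), write $Q=\sum t_i\tau_{v_i}$. Choose any $P_i\in\mathscr P$ and put $P=\sum t_i\tau_{v_i}P_i\in\mathscr P$. The function

$$\sum t_i\tau_{v_i}k_{P_i}+\sigma$$

differs from $Pu$ by a constant and majorizes $Qh+\sigma\ge h$. Thus it majorizes $k_P$, and

$$k(x)\le\sum t_i\,k_{P_i}(x+v_i)+\sigma .$$

For fixed $x$ we may take the infimum over each $P_i$ separately, which gives (iii).

We return to the theorem. Let $\theta=\theta(f)$ and $k=C_ff^\uparrow$. Since $f\le f^\uparrow\le f+2\theta$, Lemma 1(i) gives

$$f\le k\le f+2\theta .$$

For $v\ge0$ we have $f^\uparrow\le\tau_vf^\uparrow$. By Lemma 1(iii), $k\le\tau_vk$, so $k$ is isotone.

Let $Q\in\mathscr P$ and $\sigma=\sup(f-Qf)$. For every $v\le0$,

$$\tau_vf\le Q\tau_vf+\sigma\le Qf^\uparrow+\sigma .$$

Hence $f^\uparrow\le Qf^\uparrow+\sigma$, and parts (ii) and (iii) of the lemma yield

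$$\inf(Qf-f)\le Qk-k\le\sup(Qf-f). \tag{2.3}$$

Next, $\tilde k=O_ff^\downarrow$ equals $-C_{-f}(-f^\downarrow)$. Applying the above to $-f$ and the reversed order, we find that $\tilde k$ is isotone, satisfies (2.3), and lies between $f-2\theta$ and $f$. Therefore $Sf=(k+\tilde k)/2$ is isotone, is within $\theta$ of $f$, and satisfies (2.3).

Every operator of averaging type has the form $c\tau_v(Q-I)$ with $c\neq0$ and $Q\in\mathscr P$, so (2.2) follows. Finally, the maps $f\mapsto f^\uparrow$ and $f\mapsto f^\downarrow$ are 1-Lipschitz. By Lemma 1(iv), $S$ is 3-Lipschitz. This proves Theorem 1.

*Remark.* The existence of a smooth solution extends to the weighted norm $\sup w|f|$ of [12], where $w,1/w\in\mathscr V$ and $w>0$. Let $\theta_w$ be the least weighted error, and put $l=f-\theta_w/w$ and $u=f+\theta_w/w$. A weighted solution exists by [11], so $l^\uparrow\le u$. By Lemma 1, $g=C_ul^\uparrow$ is a weighted solution, and $\|\Lambda g\|\le\|\Lambda f\|+\theta_w\|\Lambda(1/w)\|$ for every $\Lambda$ of averaging type.

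## 3. Optimality of Theorem 1

Let $X=R^d$, $d\ge1$. Denote by $e_1$ the first coordinate vector, and by $\mathscr B$ the bounded $C^\infty$ functions all of whose derivatives are bounded.

**Theorem 2.**

(A) *If the difference operator $\Lambda$ is not of averaging type, there exists $f\in\mathscr B$ such that $\|\Lambda g\|>\|\Lambda f\|$ for every solution $g$.*

(B) *Let $T$ be a $\lambda$-Lipschitz selection on $\mathscr B$ such that $\|\Delta_v^2Tf\|\le\|\Delta_v^2f\|$ for all $f\in\mathscr B$ and $v\in R^d$. Then $\lambda\ge3$.*

*Remark.* Part (A) applies, for example, to differences of order three or more and to mixed second differences. The proof of (B) uses only two values of $v$.

*Proof of Theorem 2.* The following lemma builds data whose solutions must nearly obey prescribed bounds.

**Lemma 2.** *Let $a_i,b_i\in\mathscr B$, $1\le i\le r$, and suppose that $a_i\le m\le b_i$ for all $i$ and some $m\in\mathscr M$. Let $\rho\ge\max_{i,j}\|a_i-b_j\|$. Let $\varphi_1,\dots,\varphi_{2r}$ be smooth nonnegative functions on $R$ of period 1, with sum 1, each of which attains the value 1. For positive integers $N$ put*

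$$f_N(x)=\sum_{i=1}^r\varphi_i(Nx_1)\,(a_i(x)+\rho)+\sum_{i=1}^r\varphi_{r+i}(Nx_1)\,(b_i(x)-\rho).$$

(i) *There is a constant $c$ such that every solution $g$ for $f_N$ satisfies $a_i-c/N\le g\le b_i+c/N$ for all $i$.*

(ii) *Let $\Lambda$ be as in (1.2). If $N\to\infty$ in such a way that the first coordinate of each $Nv_l$ tends to 0 modulo 1, then*

$$\limsup\|\Lambda f_N\|\le\max_i\max\{\|\Lambda a_i\|,\|\Lambda b_i\|\}.$$

*Proof.* We have $\|f_N-m\|\le\rho$, so $\|f_N-g\|\le\rho$. Given $x$ and $i$, there is $z=x-te_1$ with $0\le t\le1/N$ and $\varphi_i(Nz_1)=1$. Then

$$g(x)\ge g(z)\ge f_N(z)-\rho=a_i(z).$$

This gives the lower bound in (i). The upper bound follows in the same way with $z=x+te_1$.

In the expression for $\Lambda f_N(x)$, replace each $\varphi_i(N(x+v_l)_1)$ by $\varphi_i(Nx_1)$. The error tends to 0 uniformly in $x$. Since $\Lambda$ annihilates constants, what remains is a convex combination of the numbers $\Lambda a_i(x)$ and $\Lambda b_i(x)$. This proves (ii).

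Sequences of integers as in (ii) always exist, by Dirichlet's theorem on simultaneous approximation.

(A) We first construct an isotone $m\in\mathscr B$ such that $|\Lambda m|$ tends to 0 at infinity and has a unique maximum point. Start from

$$h(x)=\Big(\sum x_i\Big)\Big/\Big(1+\sum(1+x_i^2)^{1/2}\Big).$$

Its first partial derivatives are positive and tend to 0 at infinity. These properties survive the addition of a sufficiently small multiple of a smooth function of compact support. After such an addition we may assume $\Lambda h\not\equiv0$. Since $\Lambda h\to0$ at infinity, the set $Z$ of maximum points of $|\Lambda h|$ is nonempty and compact.

Choose $x_0\in Z$ and $l$ to maximize the Euclidean norm of $x_0+v_l$. For $i\ne l$, the point $x'=x_0+v_l-v_i$ is not in $Z$. Otherwise $x_0+v_l$ would be the midpoint of the two distinct competitors $x'+v_l$ and $x_0+v_i$. Translating $h$, and changing the sign of $\Lambda$ if necessary, we may now assume that $x_0=0$ and $\Lambda h(0)>0$.

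Take a closed ball $D$ about 0 so small that $\Lambda h>0$ on $D$, the balls $D+v_i$ are disjoint, and $D+v_l-v_i$ misses $Z$ for $i\ne l$. Let $q$ be smooth and supported in $D$, with $0\le q\le1$ and $q(x)=1$ exactly when $x=0$. Put

$$m(x)=h(x)+\epsilon\,(\operatorname{sgn}c_l)\,q(x-v_l).$$

For small $\epsilon>0$ the function $m$ is isotone, $\Lambda m=\Lambda h+\epsilon|c_l|q$ on $D$, and $|\Lambda m|\le\|\Lambda h\|$ off $D$. Thus $\Lambda m(0)=\|\Lambda m\|$, and 0 is the only maximum point of $|\Lambda m|$.

By hypothesis, $\Lambda$ has at least two coefficients of each sign. For each $i$ choose $j,k\ne i$ with $c_j>0>c_k$, and set

$$a_i(x)=m(x)-\delta q(x-v_j),\qquad b_i(x)=m(x)+\delta q(x-v_k),\qquad \delta>0.$$

Then $a_i\le m\le b_i$, with equality at $v_i$. On the neighborhood $\{q>1/2\}$ of 0,

$$\Lambda a_i=\Lambda m-\delta c_jq,\qquad \Lambda b_i=\Lambda m-\delta|c_k|q .$$

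Off this neighborhood the supremum of $|\Lambda m|$ is less than $\Lambda m(0)$. Hence, for small $\delta$, all the numbers $\|\Lambda a_i\|$ and $\|\Lambda b_i\|$ are less than $\Lambda m(0)$.

Apply Lemma 2. By (i), $g(v_i)\to m(v_i)$, uniformly over the solutions $g$ for $f_N$, and so $\Lambda g(0)\to\Lambda m(0)$. By (ii), $\limsup\|\Lambda f_N\|<\Lambda m(0)$ along a suitable sequence. A late member of that sequence is the required $f$.

(B) We construct the example on $Z^2$ and then transfer it to $R^d$. Let $D_1$ and $D_2$ be the central second differences in the integer variables $j$ and $k$. For $|j|,|k|\le1$ define

$$\begin{aligned}
a_\pm&=\pm2k-2j^2, & m&=2-2j^2, & b_\pm&=2\mp2j,\\
a^*_\pm&=\pm2k-1, & m^*&=2k^2-1, & b^*_\pm&=2k^2+1\mp2j,
\end{aligned}$$

and let all these functions vanish elsewhere. They are bounded by 5 in absolute value, and

$$a_\pm\le m\le b_\pm,\qquad a^*_\pm\le m^*\le b^*_\pm,\qquad |a_\pm-a^*_\pm|\le1,\qquad|b_\pm-b^*_\pm|\le1. \tag{3.1}$$

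Moreover, $D_2a_\pm$ and $D_2b_\pm$ vanish at $(j,0)$ for $|j|\le1$, while $D_1a^*_\pm$ and $D_1b^*_\pm$ vanish at $(0,k)$ for $|k|\le1$.

Let $W(j)$ be 1 for $|j|\le1$, $1/2$ for $|j|=2$, and 0 otherwise. Let $\delta_0$ be the indicator function of $\{0\}$, and put

$$\psi(j,k)=\delta_0(j)W(k)-W(j)\delta_0(k).$$

Then $\psi(0,\pm1)=1$ and $\psi(\pm1,0)=-1$. Also $D_1\psi(0,k)=-2$ for $|k|\le1$, and $|D_1\psi|\le3/2$ at all other points. By antisymmetry, $D_2\psi(j,0)=2$ for $|j|\le1$, and $|D_2\psi|\le3/2$ at all other points. Since $40\cdot\frac32+20=80$, we obtain

$$|D_2(40\psi+u)|\le80\quad(u=a_\pm,b_\pm),\qquad |D_1(40\psi+u)|\le80\quad(u=a^*_\pm,b^*_\pm). \tag{3.2}$$

Put $v=e_1$ and $w=7e_1$. The points $jv+kw$ with $|j|,|k|\le3$ are distinct. Let $q$ be smooth and supported in $|x|\le1/3$, with $0\le q\le1=q(0)$. For each of the ten functions $u$ above, set

$$\hat u(x)=h(x)+\sum_{j,k}(40\psi+u)(j,k)\,q(x-jv-kw),\qquad h(x)=\beta\sum_{i=1}^dL\tanh(x_i/L).$$

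Fix $\beta$ so large that $\hat m$ and $\hat m^*$ are isotone for all large $L$. Given $\eta>0$, take $L$ so large that, in addition, $\|\Delta_v^2h\|\le\eta$ and $\|\Delta^2_wh\|\le\eta$.

Let $f_N$ be the function of Lemma 2 formed from $\hat a_\pm,\hat b_\pm$. Let $f_N^*$ be formed from $\hat a^*_\pm,\hat b^*_\pm$, with the same $\rho$ and $\varphi_i$. By (3.1), $\|f_N-f_N^*\|\le1$. Put $g=Tf_N$ and $g^*=Tf_N^*$. By (3.2), Lemma 2(ii) and the hypothesis on $T$,

$$\|\Delta_w^2g\|\le80+\eta+o(1),\qquad\|\Delta_v^2g^*\|\le80+\eta+o(1)$$

as $N\to\infty$. By Lemma 2(i),

$$g(\pm w)\ge h(\pm w)+42-o(1),\qquad g^*(\pm v)\le h(\pm v)-41+o(1).$$

Since $h$ is odd, it follows that

$$2g(0)\ge84-80-\eta-o(1),\qquad 2g^*(0)\le-82+80+\eta+o(1).$$

Thus $\lambda\ge g(0)-g^*(0)\ge3-\eta-o(1)$. As $\eta$ is arbitrary, Theorem 2 is proved.

## 4. Differentiability Properties of the Solutions

In this section $X$ is a real normed space with norm $|\cdot|$, and a prime denotes the Fréchet derivative. For $h\in\mathscr V$ put

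$$[h]=\sup_{v\ne0}\|\Delta_v^2h\|/|v|^2 .$$

On a Hilbert space, $[h]$ is finite exactly when $h$ has a Lipschitz derivative, and it is then the Lipschitz constant of $h'$. We recall the proof of this known fact below.

**Theorem 3.** *In* (A) *and* (B), *let $f\in\mathscr V$ and $g=Sf$.*

(A) *If $f$ has a uniformly continuous derivative with modulus of continuity $\omega$, then $g$ has a derivative with modulus of continuity at most $6\omega$. If $X$ is a Hilbert space and $f'$ is $K$-Lipschitz, then $g'$ is $K$-Lipschitz.*

(B) *Let $X=R^d$, and let $\mathcal L=\sum a_{ij}\partial_i\partial_j+\sum b_i\partial_i$ have constant real coefficients, with $(a_{ij})$ symmetric and positive semidefinite. If $f$ is uniformly continuous and $\mathcal Lf\in L_\infty$ in the sense of distributions, then $\|\mathcal Lg\|_\infty\le\|\mathcal Lf\|_\infty$.*

(C) *If $X=R^d$ with $d\ge2$, there is a real analytic function in $\mathscr B$ for which no solution is twice differentiable at the origin.*

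We need one lemma before the proof.

**Lemma 3.** *Let $g\in\mathscr V$, and let $\omega$ be finite and nondecreasing with $\omega(0+)=0$. Suppose that for all $x,v\in X$ and $0<t<1$,*

$$\big|t^{-1}\big(g(x+tv)-g(x)\big)-\big(g(x+v)-g(x)\big)\big|\le|v|\,\omega(|v|). \tag{4.1}$$

*Then $g$ is differentiable, and $|g'(x)-g'(y)|\le2\omega(r)+2\omega(2r)$, where $r=|x-y|$.*

*Proof.* Replacing $v$ by $sv$ in (4.1) and dividing by $s$ shows that $(g(x+sv)-g(x))/s$ has a limit $D(x,v)$ as $s\downarrow0$. This limit is positively homogeneous in $v$, and

$$E(x,v)=g(x+v)-g(x)-D(x,v)\quad\text{satisfies}\quad|E(x,v)|\le|v|\,\omega(|v|). \tag{4.2}$$

Using (4.1) with $t=1/2$, base point $x+su$ and increment $s(v-u)$, we get

$$2g\big(x+s(u+v)/2\big)-g(x+su)-g(x+sv)=o(s).$$

Hence $D(x,\cdot)$ is additive, and so linear. By (4.2) it is bounded and equals $g'(x)$. Finally,

$$\big(g'(y)-g'(x)\big)v=E(x,y-x+v)-E(y,v)-E(x,y-x).$$

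Taking $|v|=r$ gives the estimate.

*Proof of Theorem 3.*

(A) By the mean value theorem, $f$ satisfies (4.1). The difference operator in (4.1) is of averaging type, so $g$ satisfies (4.1) by Theorem 1. Lemma 3 and the inequality $\omega(2r)\le2\omega(r)$ give the first assertion.

Now let $X$ be a Hilbert space. If $h'$ is $K$-Lipschitz, then clearly $[h]\le K$. Conversely, suppose $h\in\mathscr V$ and $[h]\le K$. The functions $K|x|^2/2\pm h$ are midpoint convex and locally bounded, and hence convex. So $h$ satisfies (4.1) with $\omega(r)=Kr/2$, and is continuously differentiable. Restrict $h$ to a finite dimensional subspace and mollify it. The Hessian of the result lies between $-KI$ and $KI$, and on passing to the limit we see that $h'$ is $K$-Lipschitz. The second assertion now follows from $[g]\le[f]$.

(B) Let $P_t$ be the semigroup of convolutions with Gaussian measures, possibly degenerate, generated by $\mathcal L$. By mollifying $f$ we obtain $\|P_tf-f\|\le t\|\mathcal Lf\|_\infty$.

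By Theorem 1, $g$ is uniformly continuous. Discretizing the Gaussian measure therefore gives $Q_n\in\mathscr P$ such that $Q_nf\to P_tf$ and $Q_ng\to P_tg$ uniformly. Theorem 1, applied to $Q_n-I$, gives $\|P_tg-g\|\le t\|\mathcal Lf\|_\infty$. Since $(P_tg-g)/t\to\mathcal Lg$ in distributions, (B) follows.

(C) Write $s_\pm=\max(\pm s,0)$. For $(x,s)\in[-2,2]\times[-1,1]$ put $\sigma=(1+x)^2$, $\rho=(1-x)^2$, and

$$a=\sigma s-\tfrac12\sigma^2,\qquad m=\tfrac12s_+^2,\qquad b=\tfrac12(s+\rho)^2,$$

$$p=\rho(s+\rho)^2,\qquad q=\sigma(s-\sigma)^2 .$$

If $p=q=0$, then $\sigma+\rho\le s_++s_-\le1$, whereas $\sigma+\rho\ge2$. Hence

$$F=\frac{p\,(a+25)+q\,(b-25)}{p+q}$$

is a rational function with no poles on the rectangle. Since $0\le m-a\le50$ and $0\le b-m\le50$, we have $|F-m|\le25$.

At the point $(-1+\sqrt{s_+},\,s)$ we have $q=0$ and $a=m$, so $F=m+25$. At the point $(1-\sqrt{s_-},\,s)$ we have $p=0$ and $b=m$, so $F=m-25$. The point $(0,s)$ lies between these two. Thus any isotone function within 25 of $F$ takes the value $m(s)$ at $(0,s)$.

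Now let $f(x)=F(2\tanh x_1,\tanh x_2)$. This function is real analytic and belongs to $\mathscr B$. Since $m$ is isotone, $\theta(f)\le25$. By the preceding paragraph, every solution equals $\frac12(\tanh x_2)_+^2$ on the hyperplane $x_1=0$. This function has no second derivative at $x_2=0$, and Theorem 3 is proved.

*Remark.* The results give interior smoothness on the cube $[-1,1]^d$. Let $\zeta(t)=\sin t$ for $|t|\le\pi/2$, and $\zeta(t)=\operatorname{sgn}t$ otherwise. With $\zeta$ and $\arcsin$ acting coordinatewise, $f\mapsto S(f\circ\zeta)\circ\arcsin$ is a 3-Lipschitz selection for the cube. It takes $C^1$ (respectively $C^{1,1}$) data to a solution which is continuous on the cube and $C^1$ (respectively locally $C^{1,1}$) in its interior. We do not obtain differentiability up to the boundary.

## 5. Selections with Lipschitz Constant at Most Two

If only the seminorm $[\,\cdot\,]$ is to be controlled, the constant 3 can be lowered.

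**Theorem 4.**

(A) *Let $X$ be a Hilbert space and $1<\lambda\le2$. There is a $\lambda$-Lipschitz selection $S_\lambda$ on $\mathscr V$ such that*

$$[S_\lambda f]\le\frac{[f]}{\lambda-1}\qquad\text{for all }f\in\mathscr V. \tag{5.1}$$

(B) *Let $X=R^d$, $d\ge2$, and $1<\lambda\le2$. Every $\lambda$-Lipschitz selection $T$ on $\mathscr B$ satisfies*

$$\sup_{f\in\mathscr B,\ [f]>0}\frac{[Tf]}{[f]}\ge\frac{1-(2-\lambda)^2/2}{\lambda-1}. \tag{5.2}$$

(C) *Let $X=R^d$, $d\ge2$. There is $f\in\mathscr B$ such that $Tf$ is not differentiable at the origin for any 1-Lipschitz selection $T$ on $\mathscr B$.*

*Remark.* The right side of (5.2) exceeds 1 when $\lambda<2$. Thus on $R^d$, $d\ge2$, the least Lipschitz constant of a selection with $[Tf]\le[f]$ is exactly 2. For $1<\lambda<2$, the bounds (5.1) and (5.2) differ by a factor less than 2. We have not determined the exact value in that range.

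*Proof of Theorem 4.*

(A) Call $h\in\mathscr V$ *$M$-convex* if $\Delta_v^2h\ge-M|v|^2$ for all $v$. Equivalently, $h+M|x|^2/2$ is convex. Call $h$ *$M$-concave* if $-h$ is $M$-convex. A bounded supremum of $M$-convex functions is $M$-convex.

For $h\in\mathscr V$, take its least $M$-concave majorant, and let $R_Mh$ be the greatest $M$-convex minorant of that majorant.

**Lemma 4.** *The map $R_M$ is 1-Lipschitz and preserves $\mathscr M$. We have $[R_Mh]\le M$, and $R_Mh=h$ if $[h]\le M$. If $L\le h\le U$, where $L$ is $M$-convex and $U$ is $M$-concave, then $L\le R_Mh\le U$.*

*Proof.* The map $R_M$ preserves order, and it commutes with translations and with the addition of constants. This proves the first sentence.

Let $k$ be the least $M$-concave majorant of $h$, and let $p=R_Mh$. For fixed $v$, the function

$$\tfrac12(\tau_vp+\tau_{-v}p)-\tfrac12M|v|^2$$

is $M$-convex. It is at most $k$, because $p\le k$ and $k$ is $M$-concave. Hence it is at most $p$. Thus $p$ is $M$-concave as well as $M$-convex, and $[p]\le M$. The other assertions follow from the definitions.

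Put

$$\kappa=\lambda-1,\qquad\alpha=\tfrac12(1+\kappa),\qquad\beta=\tfrac12(1-\kappa),$$

and let $A=f^\uparrow-\theta(f)$ and $B=f^\downarrow+\theta(f)$, so that $A\le B$. For $M>0$ define the following variants of the proximal average [1]:

$$\begin{aligned}
L_M(x)&=\sup_{e\in X}\big\{\alpha A(x+\beta e)+\beta B(x-\alpha e)-\tfrac12\alpha\beta M|e|^2\big\},\\
U_M(x)&=\inf_{e\in X}\big\{\beta A(x-\alpha e)+\alpha B(x+\beta e)+\tfrac12\alpha\beta M|e|^2\big\}.
\end{aligned}$$

Put also $L_\infty=\alpha A+\beta B$ and $U_\infty=\beta A+\alpha B$. All these functions belong to $\mathscr M$. On $0<M\le\infty$, $L_M$ is nonincreasing in $M$ and $U_M$ is nondecreasing. Each depends on $f$ in a $\lambda$-Lipschitz manner, because $\alpha+\beta=1$ and the 1-Lipschitz quantity $\theta(f)$ enters with coefficient $\mp\kappa$.

**Lemma 5.** *If $[f]\le\kappa M$, then $L_M$ is $M$-convex, $U_M$ is $M$-concave, and $L_M\le U_M$.*

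*Proof.* Since $f^\uparrow$ is a supremum of translates of $f$, the function $A$ is $\kappa M$-convex. Likewise $B$ is $\kappa M$-concave. Substituting $y=x-\alpha e$, we have

$$L_M(x)=\sup_y\Big\{\alpha A\Big(\frac{x-\beta y}{\alpha}\Big)+\beta B(y)-\frac{\beta M}{2\alpha}|x-y|^2\Big\}.$$

For fixed $y$, the expression in braces is $(\kappa+\beta)M/\alpha$-convex in $x$, and $\kappa+\beta=\alpha$. Thus $L_M$ is $M$-convex. The argument for $U_M$ is symmetric.

Given $x,e,e'$, put

$$z=x+\beta e,\quad y=x-\alpha e,\quad z'=x-\alpha e',\quad y'=x+\beta e',\quad w=x+\alpha\beta(e+e')/\kappa .$$

Then $\alpha z=\beta z'+\kappa w$ and $\alpha y'=\beta y+\kappa w$. The convexity of $A+\kappa M|x|^2/2$ and the concavity of $B-\kappa M|x|^2/2$ give

$$\begin{aligned}
\alpha A(z)&\le\beta A(z')+\kappa A(w)+\tfrac12\alpha\beta M|z-z'|^2,\\
\beta B(y)&\le\alpha B(y')-\kappa B(w)+\tfrac12\alpha\beta M|y'-y|^2 .
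\end{aligned}$$

We have $A(w)\le B(w)$ and

$$|z-z'|^2+|y'-y|^2=|\beta e+\alpha e'|^2+|\alpha e+\beta e'|^2\le|e|^2+|e'|^2 .$$

Adding the two inequalities therefore shows that each term in the definition of $L_M(x)$ is at most each term in the definition of $U_M(x)$. This proves the lemma.

Let $F=\{M_1<\dots<M_n\}$ be a finite set of positive numbers. Define

$$g_0=f^0,\qquad g_j=R_{M_j}\big(\max\{L_{M_j},\min\{g_{j-1},U_{M_j}\}\}\big),\quad 1\le j\le n,$$

$$S_Ff=\max\{L_\infty,\min\{g_n,U_\infty\}\}.$$

By Lemma 4 and induction, all these functions are isotone and $\lambda$-Lipschitz in $f$. Since $A\le L_\infty\le S_Ff\le U_\infty\le B$, the map $S_F$ is a selection.

Suppose $[f]\le\kappa M_j$. By Lemmas 4 and 5,

$$[g_j]\le M_j,\qquad L_{M_j}\le g_j\le U_{M_j}.$$

The later bounds are wider, and the later operators $R_M$ fix $g_j$. So no further change occurs, and $[S_Ff]\le M_j$.

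Let $F_1\subset F_2\subset\cdots$ be finite sets exhausting the positive rationals. Define $S_\lambda f$ as the pointwise limit of $S_{F_n}f$ along a fixed free ultrafilter on the positive integers. The inequalities expressing isotonicity, optimality and the Lipschitz bound pass to this limit. So does the bound $[S_{F_n}f]\le M$, which holds for each rational $M>[f]/\kappa$ and all large $n$. This proves (A).

(B) and (C). Let $1\le\lambda\le2$ and $\kappa=\lambda-1$. By continuity, $T$ extends to a $\lambda$-Lipschitz selection on the bounded uniformly continuous functions.

**Lemma 6.** *Let $f\in\mathscr V$ and $G\in\mathscr M$ be uniformly continuous, with $\|f-G\|\le\rho$. Suppose that $z\le y$, that $G(z)=G(y)$, and that $c=\rho-(f(z)-f(y))/2$ lies in $[0,\rho]$.*

(i) *If $f(y)=G(y)-\rho$, then $Tf(y)\ge G(y)-\lambda c$.*

(ii) *If $f(z)=G(z)+\rho$, then $Tf(y)\le G(y)+\lambda c$.*

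*Proof.* For (i), put $f_1=\min\{f+c,\,G+\rho-c\}$. Then

$$\|f_1-f\|\le c,\qquad\|f_1-G\|\le\rho-c,\qquad f_1(z)=G(z)+\rho-c.$$

Hence $Tf_1(y)\ge Tf_1(z)\ge f_1(z)-(\rho-c)=G(y)$, and the Lipschitz bound gives (i).

For (ii), put $f_2=\max\{f-c,\,G-\rho+c\}$. The same two norm bounds hold, and $f_2(y)=G(y)-\rho+c$. Thus $Tf_2(y)\le G(y)$, and (ii) follows.

Choose a smooth even function $\chi$ on $R$ with $\chi(s)=s^2/2$ for $|s|\le3$ and $|\chi''|\le1$ everywhere, which is nondecreasing on $[0,\infty)$ and constant for large $s$. Let $N=\|\chi'\|$. Choose a bounded, smooth, nondecreasing $h$ with $|h''|\le1$, which is constant near $+\infty$ and near $-\infty$. We require that $h(s)=Ns$ on an interval containing the supports of $\chi'(s)$ and $\chi'(s\pm2)$. Put

$$b(s)=h(s)+\chi(s),\qquad a_\pm(s)=h(s)+1-\chi(s\mp2),\qquad a=\max\{a_+,a_-\}.$$

The functions $b$ and $a_\pm$ are nondecreasing, and their second derivatives are bounded by 1 in absolute value. Since $\chi(s)+\chi(s\mp2)\ge1$, we have $a\le b$. For $|s|\le1$,

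$$\tfrac12(a+b)=Ns+|s|-\tfrac12,\qquad \tfrac12(b-a)=\tfrac12(1-|s|)^2. \tag{5.3}$$

Let $\rho=\max_\pm\|b-a_\pm\|$. Let $\varphi_1,\varphi_2,\varphi_3$ be a smooth partition of unity on $R$, with all derivatives bounded, such that $\varphi_1(-2)=\varphi_2(-1)=\varphi_3(0)=1$. Denote the first two coordinates by $(x,s)$ and suppress the others. For $\epsilon>0$ put

$$f(x,s)=\varphi_1(\epsilon x)\big(a_+(s)+\rho\big)+\varphi_2(\epsilon x)\big(a_-(s)+\rho\big)+\varphi_3(\epsilon x)\big(b(s)-\rho\big).$$

Then $f\in\mathscr B$ and $[f]\le1+O(\epsilon)$. Both $G=a(s)$ and $G=b(s)$ satisfy $\|f-G\|\le\rho$.

Take $y=(0,s)$, so that $f(y)=b(s)-\rho$. At one of the points $z=(-2/\epsilon,s)$ and $z=(-1/\epsilon,s)$ we have $f(z)=a(s)+\rho$. For this $z$, the number $c$ in Lemma 6 is $(b(s)-a(s))/2$. Applying (i) with $G=b$ and (ii) with $G=a$, we get

$$b(s)-\lambda c\le Tf(0,s)\le a(s)+\lambda c .$$

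By (5.3), the function $H(s)=Tf(0,s)-Ns+\frac12$ therefore satisfies

$$\big|H(s)-|s|\big|\le\tfrac12\kappa(1-|s|)^2,\qquad|s|\le1. \tag{5.4}$$

If $\lambda=1$, then $H(s)=|s|$ on $[-1,1]$. Since $f$ does not depend on $T$, this proves (C).

If $\lambda>1$, take $s=2\kappa/(1+\kappa)\in(0,1]$. By (5.4),

$$[Tf]\ge\frac{H(s)+H(-s)-2H(0)}{s^2}\ge\frac{2s-\kappa(1-s)^2-\kappa}{s^2}=\frac{1-(1-\kappa)^2/2}{\kappa}.$$

Letting $\epsilon\to0$ gives (5.2), and Theorem 4 is proved.
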